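# Doing Your Best Can Be Easier Than Winning: The Budget That Admissibility Needs in Quantitative Reachability Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Muvvala, Ho and Lahijanian synthesize *admissible* and *admissible winning* strategies in turn-based reachability games with positive action costs by cutting the game off at a budget. We ask how large the budget must be for the answer to hold in the uncut game. We prove that budget $k+D$ decides whether a finite plan of cost $k$ extends to an admissible strategy, where $D$ is the largest finite *cooperative* cost to the goal. The bound is exact, and no comparable bound holds for admissible winning strategies. This separates the two notions, both for extending a plan and for computing the next move, with costs in unary. For $\mathrm{LTL}_f$ tasks whose only temporal operators are "eventually" and "always", admissibility is PSPACE-complete and admissible winning is 2EXPTIME-complete. For full $\mathrm{LTL}_f$, they are EXPSPACE-complete and 2EXPTIME-complete. For games on vector addition systems with goal locations, admissibility is 2EXPTIME-complete and a finite table gives an admissible strategy. Yet in one such game with two counters, every admissible winning strategy solves the halting problem.

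## 1 Introduction

Reactive synthesis builds a controller by solving a game between a System (Sys) player and an Environment (Env) player. When Sys cannot enforce its task, it can still avoid dominated strategies [Berwanger, 2007; Faella, 2009]. In qualitative games, the undominated strategies are called *best-effort*. They must win whenever winning is possible, so finding one is as hard as solving the game [Aminof et al., 2021].

Muvvala et al. [2025] study the case where each Sys action has a positive cost. They observe that an undominated, or *admissible*, strategy may then give up a guaranteed win for the chance of a cheaper one. They introduce *admissible winning* strategies to exclude this, and treat both notions with nearly the same algorithm, which unrolls the game up to a given budget. This paper asks how much budget each notion needs, and hence whether a robot must solve its game in order to play admissibly.

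Consider a robot that can try a quick grasp, which a human may spoil for good, or start a long and intricate assembly. If the grasp is strictly the cheapest way to finish, it is admissible whatever the assembly looks like. It is admissible winning only if the robot cannot force the assembly to succeed. The first question needs one step of lookahead, while the second needs the whole game.

We show that this holds in general, and for the finite parts of all admissible strategies. We make four contributions:

1. We characterize the finite plans that extend to an admissible strategy and give an exact bound on the budget needed to recognize them.
2. We show that this question is decidable in every effective, finitely branching game in which *one-player* reachability is decidable.
3. We determine the complexity of admissibility for two classes of temporal tasks and for games with counters.
4. We show that admissible winning keeps the full difficulty of winning in these classes.

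| Games | Upper bound on $D$ | Admissible | Admissible winning |
|---|---|---|---|
| $\mathrm{LTL}_f[\mathsf F,\mathsf G]$ tasks | polynomial | PSPACE-complete | 2EXPTIME-complete |
| $\mathrm{LTL}_f$ tasks | exponential | EXPSPACE-complete | 2EXPTIME-complete |
| Counter games | doubly exponential | 2EXPTIME-complete | not computable |

*Table 1: Complexity of computing a move and of extending a plan, with costs in unary. The gaps in the first and last rows are unconditional.*

**Related Work.** Best-effort synthesis for $\mathrm{LTL}_f$ is 2EXPTIME-complete [Aminof et al., 2021; De Giacomo et al., 2023]. With costs, Muvvala et al. [2025] and the follow-up by Muvvala and Lahijanian [2026] work on the product with a deterministic automaton, which can be doubly exponential. The former conclude that the two notions take the same effort to synthesize. That conclusion concerns an explicit game with a given budget, and our results show that it does not extend to succinct games without one. Damm and Finkbeiner [2014] use *dominant* strategies for compositional distributed synthesis, but such strategies need not exist.

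Our closest technical source is Brenguier et al. [2016]. Lemma 1 restates their characterization of admissibility, and the strategy in Lemma 2 is one of their strongly cooperative-optimal strategies. Lemma 4 is the existence result of Muvvala et al. for worst-case cooperative optimal strategies. We include short proofs because we need these facts on infinite graphs.

Our lower bounds adapt the address encoding of Alur et al. [2003], who proved 2EXPTIME-hardness of games with "eventually" and "always" over infinite traces. They also use the familiar simulation of zero tests by an opponent's challenge [Abdulla et al., 2003]. To our knowledge, the budget bound, the admissible column of Table 1, and the resulting separations are new.

## 2 Problem Formulation

### 2.1 Quantitative Games and Strategies

We use the model of Muvvala et al., but allow infinitely many states.

**Definition 1 (Game).** A game $\mathcal G$ has a countable set of states, each owned by Sys or Env, an initial Sys state $v_0$, and a set of goal states. Each state has a finite, nonempty, ordered list of successors, all owned by the other player. Sys moves have positive integer costs, and Env moves cost $0$.

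A *play* starts at $v_0$ and stops at its first goal state, if there is one. A *history* $h$ is a finite prefix of a play, and $\mathrm{Val}(h)$ is its total cost. It is *terminal* if it ends in a goal. Otherwise its one-move extensions are its *children*. The payoff of a finite play is its cost, and that of an infinite play is $\infty$. A *dead end* is a cycle with no goal and no exit.

A strategy picks a child of each nonterminal history of its player. For a Sys strategy $\sigma$, let $\mathrm{cVal}(h,\sigma)$ and $\mathrm{aVal}(h,\sigma)$ be the infimum and supremum of the payoffs of plays that extend $h$ and then follow $\sigma$. Their minima over $\sigma$ are the *cooperative value* $\mathrm{cVal}(h)$ and the *adversarial value* $\mathrm{aVal}(h)$. Both include the cost of $h$. We call $h$, and its last state, *winning* if $\mathrm{aVal}(h)<\infty$.

**Definition 2 (Admissibility).** A strategy $\sigma'$ *dominates* $\sigma$ if its payoff is no larger against every Env strategy and smaller against some. A strategy is *admissible* if nothing dominates it. An admissible $\sigma$ is *admissible winning* if $\mathrm{aVal}(h,\sigma)<\infty$ at every winning history $h$ compatible with $\sigma$.

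For a budget $B$, the game $\mathcal G^B$ replaces every payoff above $B$ by $\infty$. Formally, each terminal history of cost above $B$ continues into a dead end instead. This is the game that Muvvala et al. unroll.

### 2.2 Moves and Plans

Without a budget there may be uncountably many admissible strategies, so we query them through their finite parts.

**Definition 3 (Plan).** A *plan* $\pi$ is a finite, nonempty, prefix-closed set of histories. Each Sys history in $\pi$ has at most one child in $\pi$, and each Env history has all of its children or none. A *leaf* is a history of $\pi$ with no child in $\pi$. The *cost* of $\pi$ is $\max_{h\in\pi}\mathrm{Val}(h)$. A strategy *extends* $\pi$ if it is compatible with every history in $\pi$.

**Problem 1 (Move).** Given $\mathcal G$ and a Sys history $h$, compute $\sigma(h)$ for an admissible strategy $\sigma$ that depends only on $\mathcal G$.

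**Problem 2 (Extension).** Given $\mathcal G$ and a plan $\pi$, decide whether some admissible strategy extends $\pi$.

Each problem also has an admissible winning version. Problem 1 measures the cost of running a controller, whose explicit description may be much larger. We call it hard for a complexity class if every language in the class reduces in polynomial time to finding the move at $v_0$, for every valid choice of $\sigma$.

### 2.3 Task Games and Counter Games

A *task game* consists of an explicit finite graph on states $V$, labelled with propositions, and a formula $\varphi$ of linear temporal logic over finite traces, $\mathrm{LTL}_f$ [De Giacomo and Vardi, 2013]. A play stops as soon as its trace satisfies $\varphi$. The product with a deterministic automaton for $\varphi$ puts this in the form of Definition 1. The fragment $\mathrm{LTL}_f[\mathsf F,\mathsf G]$ allows Boolean connectives, $\mathsf F$ ("now or later"), and $\mathsf G=\neg\mathsf F\neg$.

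A *counter game* is played on a vector addition system with states. It has finitely many locations, each owned by a player, and edges labelled with vectors in $\{-1,0,1\}^d$. A state is a location together with $d$ counters in $\mathbb N$, initially zero. An edge adds its vector and is available only if no counter becomes negative. Every location has an edge with no negative entry. The goal is a set of locations. Counters can model, for instance, an unbounded stock of identical parts.

Costs are written in unary, and $W$ denotes the largest one. All our hardness results use unit costs. Proofs are in the Appendix.

## 3 Admissible Strategies

Admissibility is characterized in terms of adversarial values, which seems to require solving the game. The key point is that these values are only compared with cooperative ones, and each comparison is a game of bounded length.

### 3.1 Domination Is Witnessed at Bounded Cost

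For $b\in\mathbb N\cup\{\infty\}$, define two predicates.

- $\mathrm{Force}(h,b)$: some strategy $\rho$ has $\mathrm{aVal}(h,\rho)\le b$.
- $\mathrm{Beat}(h,b)$: some strategy $\rho$ has $\mathrm{aVal}(h,\rho)\le b$ and $\mathrm{cVal}(h,\rho)<b$.

Thus $\mathrm{Force}(h,\infty)$ always holds, and $\mathrm{Beat}(h,\infty)$ says that a goal is reachable from $h$. We say that $\sigma$ *fails at* $h$ if, for $b=\mathrm{cVal}(h,\sigma)$,

$$\mathrm{Beat}(h,b)\ \vee\ \big(\mathrm{Force}(h,b)\wedge \mathrm{aVal}(h,\sigma)>b\big).\tag{1}$$

**Lemma 1.** *A strategy is admissible if and only if it fails at no history compatible with it.*

Following a cheapest path is not quite enough. Suppose that two grasps both cost $1$ and the human can spoil only the first. Both are cooperatively optimal, but the second dominates the first.

We therefore define $\sigma^*$ as follows. At $h$, with $b=\mathrm{cVal}(h)$, it picks the first child $h'$ satisfying $\mathrm{Force}(h',b)$. If there is none, it picks the first child with $\mathrm{cVal}(h')=b$. Call $h$ *tight* if $\mathrm{aVal}(h)=\mathrm{cVal}(h)$.

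**Lemma 2.** *The strategy $\sigma^*$ is memoryless, and for every history $h$:*

1. $\mathrm{cVal}(h,\sigma^*)=\mathrm{cVal}(h)$;
2. *if $h$ is tight, every history reached from $h$ under $\sigma^*$ is tight with the same value;*
3. *$\sigma^*$ does not fail at $h$.*

### 3.2 Characterization of Extendable Plans

A plan may make risky moves that only a cheap continuation can justify. For $h\in\pi$, the best payoff that the plan leaves open is

$$b_\pi(h)=\min\{\mathrm{cVal}(\ell): \ell \text{ is a leaf of }\pi\text{ extending }h\}.$$

We say that $\pi$ is *refuted at* $h$ if, for $b=b_\pi(h)$,

$$\mathrm{Beat}(h,b)\ \vee\ \big(\mathrm{Force}(h,b)\wedge\neg\mathrm{Force}(\ell,b)\text{ for some leaf }\ell\text{ extending }h\big).\tag{2}$$

**Theorem 1.** *A plan extends to an admissible strategy if and only if it is refuted at none of its histories. In that case, following the plan and then $\sigma^*$ is admissible.*

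### 3.3 The Budget That Suffices

**Definition 4 (Cooperative Diameter).** The *cooperative diameter* $D$ is the supremum of $\mathrm{cVal}(h)-\mathrm{Val}(h)$ over histories with $\mathrm{cVal}(h)<\infty$. It is $0$ if there are none.

This quantity depends only on shortest paths. Every finite threshold in (2) is at most $D$ plus the cost of the plan, which answers our question.

**Theorem 2 (Budget).** *Let $\pi$ be a plan of cost $k$, and let $B\ge k+D$. Then $\pi$ extends to an admissible strategy of $\mathcal G$ if and only if it extends to one of $\mathcal G^B$. For all integers $k,D\ge1$, this fails for some game and plan when $B=k+D-1$.*

Shortest paths can be far shorter than the plays needed to force a win.

**Lemma 3.** *The cooperative diameter is at most*

1. *$W|V||\varphi|$ in $\mathrm{LTL}_f[\mathsf F,\mathsf G]$ task games;*
2. *$W|V|\,2^{O(|\varphi|)}$ in $\mathrm{LTL}_f$ task games;*
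3. *$2^{2^{\mathrm{poly}(n)}}$ in counter games of size $n$.*

### 3.4 Admissible Strategy Synthesis

Algorithm 1 evaluates everything that occurs in (2) and in the definition of $\sigma^*$. It computes neither the winning region nor an automaton for the task.

> **Algorithm 1: Bounded search**, given a bound $\hat D\ge D$.
>
> **cVal$(h)$.** Search the extensions of $h$ of cost at most $\mathrm{Val}(h)+\hat D$. Return the least cost of a terminal one, or $\infty$ if there is none.
>
> **Force$(h,b)$,** for finite $b$. If $\mathrm{Val}(h)>b$, return false. If $h$ is terminal, return true. Otherwise require Force of some child at a Sys history, and of every child at an Env history.
>
> **Beat$(h,b)$,** for finite $b$. If $\mathrm{Val}(h)\ge b$, return false. If $h$ is terminal, return true. Otherwise require Beat of some child and, at an Env history, also Force of every child.

The bound $\hat D$ serves only to detect that no goal is reachable. Call a game *effective* if its successor lists, owners, costs and goal set are computable.

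**Theorem 3.** *In effective games, Problems 1 and 2 are solvable with an oracle for whether a state has a path to a goal. Conversely, that question reduces to Problem 2 after adding a constant number of states.*

For example, both problems remain solvable when the goal of a counter game also prescribes exact counter values, because reachability in vector addition systems is decidable [Mayr, 1984]. For our three classes, bounded search is optimal.

**Theorem 4.** *Problems 1 and 2 are*

1. *PSPACE-complete for $\mathrm{LTL}_f[\mathsf F,\mathsf G]$ task games;*
2. *EXPSPACE-complete for $\mathrm{LTL}_f$ task games;*
3. *2EXPTIME-complete for counter games.*

*In a counter game of size $n$, the strategy $\sigma^*$ is given by a computable finite table, indexed by the location and the counters capped at $2^{2^{\mathrm{poly}(n)}}$.*

The lower bounds use a clock that prevents Env from making any play cheaper than a guaranteed win. Optimism then gains nothing, and an admissible strategy must win.

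## 4 Admissible Winning Strategies

An admissible winning strategy must take a guaranteed win however expensive it is. We first reduce this notion to admissibility, given the winning region. We then show that no comparable shortcut exists for it.

### 4.1 Characterization

Define $\sigma^w$ by keeping only the Sys moves that preserve $\mathrm{aVal}$, and following a cheapest path to a goal in what remains. If no such path exists, it takes the first remaining move.

**Lemma 4.** *At every history $h$, we have $\mathrm{aVal}(h,\sigma^w)=\mathrm{aVal}(h)$, and $\sigma^w$ does not fail. Hence $\sigma^w$ is admissible winning.*

Let $\mathcal G_{\mathrm{win}}$ be $\mathcal G$ without the Sys moves from winning to non-winning states. A strategy of $\mathcal G_{\mathrm{win}}$ may stay among winning states forever without reaching a goal. For finite plans, however, deleting these moves is enough.

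**Theorem 5.** *A plan extends to an admissible winning strategy of $\mathcal G$ if and only if it is a plan of $\mathcal G_{\mathrm{win}}$ and extends to an admissible strategy of $\mathcal G_{\mathrm{win}}$.*

### 4.2 Small Budgets Do Not Suffice

**Theorem 6.** *The admissible winning versions of Problems 1 and 2 are 2EXPTIME-complete, both for $\mathrm{LTL}_f$ and for $\mathrm{LTL}_f[\mathsf F,\mathsf G]$ task games.*

*Moreover, for each $n\ge2$ there are an $\mathrm{LTL}_f[\mathsf F,\mathsf G]$ task game $\mathcal G$ of size $\mathrm{poly}(n)$ and a plan of cost $1$ with the following property. The plan extends to an admissible winning strategy of $\mathcal G^B$ whenever $2\le B\le 2^{2^n-2}$, but to none of $\mathcal G$.*

On these same games, a polynomial budget settles whether the plan extends to an admissible strategy. With counters, the gap is one of computability.

**Theorem 7.** *There is a fixed counter game, with two counters and unit costs, in which every admissible winning strategy, used as an oracle, decides the halting problem. The admissible winning version of Problem 2 is undecidable for this game.*

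## 5 Illustrative Examples

**Manipulator Domain.** A robot can clamp a part at cost $5$, which surely completes its task. It can instead approach the part at cost $1$, after which the human may remove it for good. If the part stays, the robot chooses a fast grasp of cost $1$ or a slow grasp of cost $4$. The human can spoil either one irreversibly.

The plan "approach, then grasp fast" has $b_\pi(v_0)=2$ and is refuted nowhere. The plan "approach, then grasp slowly" has $b_\pi(v_0)=5$ and is refuted at $v_0$, because clamping guarantees $5$.

**Comparison against Admissible Winning.** Now replace clamping by an arbitrary subgame entered at cost $3$. The fast plan remains extendable, and we need not inspect the subgame to see this. To judge the slow plan, we search the subgame up to total cost $5$. In contrast, either plan extends to an admissible winning strategy exactly when Sys cannot win the subgame at any cost.

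## 6 Conclusion

With positive costs, the budget that admissibility needs is governed by shortest cooperative paths. The optimism that Muvvala et al. identify in admissible strategies therefore has a computational benefit: a robot can be undominated without knowing whether it can win. Removing that optimism raises the complexity from PSPACE to 2EXPTIME for $\mathrm{LTL}_f[\mathsf F,\mathsf G]$ tasks, and destroys computability for counter games. A natural next step is to add the bounded tie-breaking search of $\sigma^*$ to an optimal classical planner.

## A Appendix: Proofs

We use the following facts throughout.

- $\mathrm{Val}(h)\le\mathrm{cVal}(h)\le\mathrm{aVal}(h)$, with equality at terminal histories.
- At a nonterminal history, $\mathrm{cVal}$ is the minimum over the children. The value $\mathrm{aVal}$ is the minimum at Sys histories and the maximum at Env histories.
- A path of cost at most $r$ has at most $2r+1$ moves. Hence a play along which $\mathrm{cVal}$ stays at most $b$ has payoff at most $b$.

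### A.1 Proof of Lemma 1

Suppose that $\sigma$ fails at a compatible history $h$. Let $b=\mathrm{cVal}(h,\sigma)$, and let $\rho$ witness the relevant predicate in (1). Let $\sigma'$ follow $\rho$ from $h$ onward and $\sigma$ elsewhere.

Against an Env strategy that avoids $h$, the two payoffs agree. Against one that reaches $h$, the payoff of $\sigma'$ is at most $b$ and that of $\sigma$ is at least $b$. By (1), some play of $\sigma'$ through $h$ has payoff below $b$, or some play of $\sigma$ through $h$ has payoff above $b$. An Env strategy producing that play makes the comparison strict. So $\sigma'$ dominates $\sigma$.

Conversely, let $\sigma'$ dominate $\sigma$ and be strictly better against $\tau$. The two plays against $\tau$ separate at a Sys history $h$ compatible with both strategies. Put $b=\mathrm{cVal}(h,\sigma)$.

Any play of $\sigma$ through $h$ and any play of $\sigma'$ through $h$ share only the prefixes of $h$. A single Env strategy therefore produces both, and domination gives $\mathrm{aVal}(h,\sigma')\le b$. Against $\tau$, either $\sigma'$ pays less than $b$ or $\sigma$ pays more than $b$. These are the two cases of (1). ∎

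### A.2 Proof of Lemma 2

The cost of $h$ is a common summand in all comparisons that define $\sigma^*(h)$, so $\sigma^*$ is memoryless. Put $b=\mathrm{cVal}(h)$.

(1) A child with $\mathrm{aVal}\le b$ has $\mathrm{cVal}=b$, so every move of $\sigma^*$ preserves $\mathrm{cVal}$. If Env also preserves it, the play has payoff at most $b$, and hence exactly $b$.

(2) Let $h$ be tight. If Env moves, every child $h'$ satisfies $b\le\mathrm{cVal}(h')\le\mathrm{aVal}(h')\le b$. If Sys moves, some child has $\mathrm{aVal}=b$, and $\sigma^*$ picks such a child. The claim follows by induction.

(3) No play through $h$ has payoff below $b$, so $\mathrm{Beat}(h,b)$ is false. If $\mathrm{Force}(h,b)$ holds, then $h$ is tight, and part (2) gives $\mathrm{aVal}(h,\sigma^*)\le b$. ∎

### A.3 Proof of Theorem 1

Let $\sigma$ extend $\pi$, let $h\in\pi$, and put $b=b_\pi(h)$. The plays of $\sigma$ through $h$ are exactly its plays through the leaves extending $h$. In particular, $b'=\mathrm{cVal}(h,\sigma)\ge b$.

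**Necessity.** Suppose that $\pi$ is refuted at $h$. Both cases of (2) imply $\mathrm{Force}(h,b)$. If $b'>b$, this gives $\mathrm{Beat}(h,b')$, so $\sigma$ fails at $h$. If $b'=b$, then either $\mathrm{Beat}(h,b')$ holds, or some leaf $\ell$ gives $\mathrm{aVal}(h,\sigma)\ge\mathrm{aVal}(\ell)>b'$. Again $\sigma$ fails at $h$. By Lemma 1, no extension is admissible.

**Sufficiency.** Call an extension $\sigma$ *good* if, for each leaf $\ell$,

- $\mathrm{cVal}(\ell,\sigma)=\mathrm{cVal}(\ell)$, and
- $\sigma$ fails at no compatible history extending $\ell$, including $\ell$ itself.

Following $\pi$ and then $\sigma^*$ is good by Lemma 2. We show that every good extension of a plan that is nowhere refuted is admissible.

It remains to check the histories $h\in\pi$. Goodness gives $b'=b$, and $\mathrm{Beat}(h,b)$ is false by assumption. Suppose that $\mathrm{Force}(h,b)$ holds. Since (2) is false, each leaf $\ell$ extending $h$ satisfies

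$$b\le\mathrm{cVal}(\ell)\le\mathrm{aVal}(\ell)\le b.$$

Thus $\mathrm{cVal}(\ell,\sigma)=b$ and $\mathrm{Force}(\ell,b)$ holds. As $\sigma$ does not fail at $\ell$, we get $\mathrm{aVal}(\ell,\sigma)\le b$. Hence $\mathrm{aVal}(h,\sigma)\le b$, and $\sigma$ does not fail at $h$. ∎

### A.4 Proof of Theorem 2

For $h\in\pi$, the value $\mathrm{cVal}(h)$ is either infinite or at most $k+D\le B$. It is therefore the same in $\mathcal G$ and $\mathcal G^B$. So is $b_\pi(h)$, which is also infinite or at most $B$.

For $b\le B$, raising payoffs above $B$ to $\infty$ changes neither Force nor Beat. For $b=\infty$, Force holds in both games and $\mathrm{Beat}(h,\infty)$ means $\mathrm{cVal}(h)<\infty$. Thus $\pi$ is refuted at the same histories in both games, and Theorem 1 applies.

For exactness, give $v_0$ two moves. The first costs $1$, after which Env chooses a goal or a dead end. The second costs $k$, after which Env chooses a dead end or a state whose only move costs $D$ and reaches a goal. The cooperative diameter is $D$.

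Let $\pi$ consist of the second move. In $\mathcal G$, we have $b_\pi(v_0)=k+D$ and $\mathrm{aVal}(v_0)=\infty$, so $\pi$ is not refuted. In $\mathcal G^{k+D-1}$, we have $b_\pi(v_0)=\infty$, and the first move witnesses $\mathrm{Beat}(v_0,\infty)$. ∎

### A.5 Proof of Lemma 3

For task games, let $h$ be nonterminal and let $hu$ be a path whose trace satisfies $\varphi$. It suffices to shorten $u$ while keeping $\varphi$ true, since the play then stops no later than the end of the shortened path.

(1) We use the short-model argument of Sistla and Clarke [1985]. Mark every position of $h$ and the last position of $hu$. For each subformula $\mathsf F\psi$, also mark the last position where $\psi$ holds, if there is one.

Deleting unmarked positions preserves the truth of every subformula at every surviving position. This follows by induction on the formula, because $\mathsf F\psi$ holds exactly up to the last witness of $\psi$, and that witness survives.

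From the end of $h$ onward, there are at most $|\varphi|$ gaps between consecutive marks. Suppose that consecutive marks $p<q$ have $q-p>|V|$. Then a state repeats at positions $i<j$ with $p\le i<j<q$, and deleting positions $i+1,\dots,j$ leaves a path. Repeating this leaves at most $|V||\varphi|$ moves after $h$.

(2) The formula has an equivalent nondeterministic finite automaton with $2^{O(|\varphi|)}$ states [De Giacomo and Vardi, 2013]. Fix an accepting run on $hu$. From the end of $h$ onward, cut out loops on pairs of a graph state and an automaton state.

(3) We use Rackoff's bound. In a vector addition system with states of size $n$, a location reachable from a configuration is reachable from it in $2^{2^{\mathrm{poly}(n)}}$ steps, independently of the initial counter values [Rackoff, 1978; see also Künnemann et al., 2023, Lemma 3.5]. Multiplying by $W\le n$ gives the claim. ∎

### A.6 Proof of Theorem 3

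The oracle decides whether $\mathrm{cVal}(h)$ is finite. If it is, a search with increasing cost bound finds it.

For finite $b$, the recursions in Algorithm 1 explore a finite tree. They are correct because Sys can choose its strategies below different children independently. For $b=\infty$, Force is true and Beat is an oracle query. We can thus evaluate $\sigma^*$ and (2), which solves both problems by Lemmas 1 and 2 and Theorem 1.

Conversely, given a state $v$, add an initial Sys state with one move to a dead end and one move leading to $v$, through a forced Env move if necessary. By Theorem 1, the move to the dead end extends to an admissible strategy exactly when $v$ has no path to a goal. ∎

### A.7 Constructions for the Lower Bounds

**Forks.** The *fork* of $\mathcal G_0$ and $\mathcal G_1$ has a new initial Sys state with two moves of cost $1$. Move $i$ leads, through a forced Env move, to the initial state of $\mathcal G_i$.

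All three classes are closed under forks. For task games with formulas $\psi_0,\psi_1$, duplicate the initial states so that they cannot be revisited, and label them with fresh propositions $g_0,g_1$. Then use the formula $\mathsf F(g_0\wedge\psi_0)\vee\mathsf F(g_1\wedge\psi_1)$.

**Lemma 5.** *Suppose that $\mathcal G_i$ has adversarial value $K<\infty$ and $\mathcal G_{1-i}$ has adversarial value $\infty$. Every admissible winning strategy of the fork chooses $i$. If $\mathcal G_{1-i}$ has cooperative value at least $K$, every admissible strategy chooses $i$.*

*Proof.* Let $\sigma$ choose $1-i$. Then $\mathrm{aVal}(v_0,\sigma)=\infty$ while $\mathrm{aVal}(v_0)=K+1$, which proves the first claim. Under the additional assumption, $b=\mathrm{cVal}(v_0,\sigma)\ge K+1$. If $b>K+1$, the first case of (1) holds. If $b=K+1$, the second does. ∎

Strategies of both kinds exist by Lemmas 2 and 4. Whenever Lemma 5 applies, the first move therefore reveals $i$, and the plan "choose $1$" is extendable exactly when $i=1$. One reduction thus serves both problems.

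**Alternating machines.** We use EXPSPACE = AEXPTIME and 2EXPTIME = AEXPSPACE [Chandra et al., 1981]. Let $M$ be a one-tape alternating machine that halts on every branch on input $x$. Its tape has $N=2^n$ cells, including end markers that the head never crosses. The *dual* of $M$ swaps existential with universal states and acceptance with rejection. It accepts exactly when $M$ rejects.

Write configurations as words in $\Gamma^N$, attaching the state to the scanned cell. Each nonhalting configuration has two successors, possibly equal. A bit $s$ selects the successor in existential states, and a bit $e$ selects it in universal states. Halting configurations repeat. For a fixed local rule $f$, the next symbol in cell $j$ is

$$f(\gamma_{j-1},\gamma_j,\gamma_{j+1},s,e),$$

with indices taken modulo $N$.

**Lemma 6.** *In time polynomial in $|M|+|x|+n$, one can build a unit-cost task game with a formula $\psi\in\mathrm{LTL}_f[\mathsf F,\mathsf G]$ such that:*

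1. *if $M$ accepts $x$ and all branches take at most $T$ steps, Sys can force $\psi$ at cost $O(nN(T+1))$;*
2. *if $M$ rejects $x$, Env can keep $\psi$ false forever;*
3. *if $M$ is deterministic and accepts after exactly $T$ steps, the adversarial value is at least $T$;*
4. *once a path of the graph satisfies $\psi$, all its extensions do.*

*Proof.* **The graph.** Each state carries at most one proposition. Unlabelled states with forced moves keep the turns alternating. A play spells *rows*, each of the form $\mathit{row}\ s\ e$ followed by *blocks*. A block has the form

$$\mathit{cell}\ \ a_{n-1}\cdots a_0\ \ \gamma\ \ \bar a_0\cdots\bar a_{n-1}.$$

Here $\gamma\in\Gamma$, each $a_i$ is one of two propositions $a_i^0,a_i^1$, and each $\bar a_i$ is one of $\bar a_i^0,\bar a_i^1$. The superscripts give two copies of an $n$-bit address. Env chooses the bit $e$. Sys chooses the bit $s$, the address letters and $\gamma$.

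After each block, Env stops or continues. It must stop if $\gamma$ contains the accepting state. Stopping enters an inescapable cycle whose states are all labelled $\mathit{end}$. Continuing starts a new row if all the $a_i$ had superscript $1$, and a new block otherwise. The graph has polynomial size.

**Valid blocks.** For an address $j$ with bits $j_i$, let $\mathrm{Look}(j,\gamma)$ say that the second-to-last row contains

$$a_{n-1}^{j_{n-1}}\cdots a_0^{j_0}\ \gamma\ \bar a_0^{j_0}\cdots\bar a_{n-1}^{j_{n-1}}\tag{3}$$

as a subsequence. Suppose that this row has addresses $0,\dots,N-1$ in order, with both copies agreeing. We claim that $\mathrm{Look}(j,\gamma)$ holds exactly when its block $j$ carries $\gamma$.

One direction is immediate. For the other, match (3) greedily from the left. By downward induction on $i$, the letter $a_i^{j_i}$ is matched in the block whose address is $j$ with the lowest $i$ bits cleared. Indeed, the match stays in the current block if $j_i=0$, and advances by $2^i$ blocks if $j_i=1$. Hence every embedding of (3) places $\gamma$ in a block numbered at least $j$.

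Symmetrically, greedy matching from the right places $\bar a_i^{j_i}$ in the block whose address is $j$ with the lowest $i$ bits set. So $\gamma$ lies in a block numbered at most $j$, which proves the claim.

Call the last block *valid* if the following hold.

- Its two addresses agree. Let $j$ be their value.
- If it is the first block of the play, then $j=0$. Otherwise $j$ is the previous block's first address plus $1$, modulo $N$.
- In the first row, its symbol is symbol $j$ of the initial configuration.
- In a later row with bits $s,e$, its symbol is $f(\gamma_{-1},\gamma_0,\gamma_1,s,e)$ for some symbols satisfying $\mathrm{Look}(j+t,\gamma_t)$ for $t=-1,0,1$.

By the claim and induction, if every block is valid when it is completed, the rows spell a prefix of the computation selected by the bits $s,e$. Conversely, writing that computation with correct addresses produces only valid blocks.

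**The formula.** For $z\in\{\mathit{row},\mathit{cell}\}$, put

$$\mathrm{one}(z)=\mathsf Fz\wedge\neg\mathsf F\big(z\wedge\mathsf F(\neg z\wedge\mathsf Fz)\big).$$

Occurrences of $z$ are never adjacent, so this says that exactly one remains. Evaluated at the start, it detects that the last block, or row, is the first one.

An address letter or symbol belongs to the last block exactly when $\neg\mathsf F\mathit{cell}$ holds at its position. It belongs to the previous block exactly when $\mathrm{one}(\mathit{cell})$ holds there. The same applies to rows. We can therefore read the last two blocks, and the last bits $s,e$, with formulas such as

$$\beta_i=\mathsf F(a_i^1\wedge\neg\mathsf F\mathit{cell}).$$

At every position up to the last $\mathit{cell}$ marker, $\beta_i$ gives bit $i$ of $j$. Each bit $\alpha_i$ of $j+t$ modulo $N$ is a Boolean formula of size $O(n)$ in $\beta_0,\dots,\beta_{n-1}$. Now $\mathrm{Look}(j+t,\gamma)$ is

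$$\mathsf F\big(\theta_1\wedge\mathsf F(\theta_2\wedge\cdots\wedge\mathsf F\theta_{2n+1})\big),$$

where each $\theta_r$ is $\mathrm{one}(\mathit{row})$ conjoined with a test for letter $r$ of (3). The test for $a_i$ is $(\alpha_i\wedge a_i^1)\vee(\neg\alpha_i\wedge a_i^0)$, and the test for $\bar a_i$ is analogous.

Thus, on stopped plays, validity of the last block is expressed by a formula $\mathrm{Valid}$ of polynomial size. Set $\psi=\mathsf F\mathit{end}\wedge\mathrm{Valid}$.

**Correctness.** Repeating the last letter of a trace does not change the truth of an $\mathrm{LTL}_f[\mathsf F,\mathsf G]$ formula. So $\psi$ is false before stopping and constant afterwards, which gives (4).

For (1), Sys writes the computation correctly and chooses $s$ by an accepting strategy. Any stop satisfies $\psi$, and a stop is forced within $T+1$ rows.

For (2), Env stops at the first invalid block and otherwise continues whenever it may. It chooses $e$ to keep the computation rejecting. No valid block then contains the accepting state, so every stop follows an invalid block.

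For (3), Env uses the same stopping rule. Satisfying $\psi$ then requires writing the computation up to acceptance. ∎

**Simulating zero tests.** Consider a program with counters, increments, decrements guarded by zero tests, and existential and universal branching. It becomes a unit-cost counter game as follows.

Sys resolves existential branches and Env resolves universal ones. At a test, Sys either decrements the counter or claims that it is zero. After a claim, Env may let the program continue, or decrement that counter and enter a dead end. The second option is available exactly when the claim is false. Acceptance is the goal, and rejection is a dead end.

Truthful play simulates each instruction at constant cost, while a false claim lets Env prevent the goal. Hence Sys can force the goal exactly when the program accepts.

### A.8 Proof of Theorem 4

**Upper bounds.** Take $\hat D$ from Lemma 3, and let $k$ be the cost of the input history or plan. Since costs are unary, $k$ is polynomial in the input. Algorithm 1 evaluates $\sigma^*$ and (2) using histories of length $O(k+W+\hat D)$.

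For task games, use depth-first search and store the current history. Whether a given trace satisfies $\varphi$ is decidable in polynomial time. The space used is polynomial in the input and $\hat D$, which gives the first two bounds.

For counter games, counters are bounded by the length of the history. There are thus doubly exponentially many combinations of location, counters, accumulated cost and threshold. Memoizing on them gives 2EXPTIME.

The choice of $\sigma^*$ at a state depends only on the edge sequences of length at most $2\hat D+2$ available there. These depend only on the location and the counters capped at $2\hat D+2$. This gives the finite table.

**PSPACE-hardness.** Take a quantified Boolean formula $\exists x_1\forall y_1\cdots\exists x_m\forall y_m\,\theta$. In the standard evaluation game, the players choose the values in order, visiting a state labelled with a variable exactly when it is set to true. Sys then enters an $\mathit{end}$ cycle. The task is $\mathsf F\mathit{end}$ conjoined with $\theta$, where each variable $z$ is replaced by $\mathsf Fz$.

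Every finite payoff is $m+1$, and Sys can force it exactly when the formula is true. Build this game for a formula and for its negation, padding both to the same $m$. Lemma 5 applies to their fork.

**EXPSPACE-hardness.** Let $M$ be alternating with time and space at most $N=2^n$, where $n$ is polynomial in $|x|$. Take the games of Lemma 6 for $M$ and its dual. Choose $m$ polynomial in $n$ such that $K=(m+1)2^m$ exceeds the cost in Lemma 6(1).

In both games, let each Sys move also write a clock letter from $\{0,1,\triangleright\}$, using fresh propositions. Let $\kappa$ say that these letters spell

$$\triangleright\,\mathrm{bin}(0)\ \triangleright\mathrm{bin}(1)\cdots\triangleright\mathrm{bin}(2^m-1),$$

with $m$ bits per number, and that the trace ends at the last bit. This is the usual counter formula of size $\mathrm{poly}(m)$. It fixes the first number, relates consecutive numbers by iterated "next" operators, and ends the trace exactly at the all-ones number.

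Replace $\psi$ by $\psi\wedge\kappa$. Every finite payoff is now $K$. By Lemma 6(1) and (4), the accepting side has adversarial value $K$. By Lemma 6(2), the other side has value $\infty$. Lemma 5 applies.

**2EXPTIME-hardness.** Let $M$ be alternating with space $2^n$. Since all its branches halt, they have at most doubly exponential length. Encode the two halves of its tape as numbers, with one auxiliary counter [Minsky, 1967]. This gives an alternating counter program of polynomial size that runs for $2^{2^{\mathrm{poly}(|x|)}}$ steps. Convert the programs for $M$ and its dual into games as in A.7.

For the clock we use Lipton's construction [1976]. In time $\mathrm{poly}(m)$, it gives a vector addition system with states and updates in $\{-1,0,1\}$ whose target location is reachable from zero counters, but only by paths of length at least $2^{2^m}$. Let $K$ be the length of a shortest such path. Choose $m$ polynomial in $|x|$ such that $K$ exceeds the cost of every truthful simulation.

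In both games, pair every Sys move with an edge of the clock, on separate counters. Replace acceptance by an idle cycle. The goal is to be in that cycle while the clock is at its target. To keep the game nonblocking, give every Sys location an additional edge to a dead end.

Every finite payoff is at least $K$. On the accepting side, Sys guarantees $K$ by simulating truthfully along a shortest clock path. On the other side, Env keeps the play out of the idle cycle. Lemma 5 applies. ∎

### A.9 Proof of Lemma 4

Put $a=\mathrm{aVal}(h)$. Under $\sigma^w$, the adversarial value never increases. Hence $\mathrm{aVal}(h,\sigma^w)=a$.

By the argument of Lemma 2(1), $b=\mathrm{cVal}(h,\sigma^w)$ is the least payoff of a play from $h$ whose Sys moves all preserve $\mathrm{aVal}$. We have $b\le a$. If $b<a$, then $\mathrm{Force}(h,b)$ is false, so $\sigma^w$ does not fail at $h$.

If $b=a$, it remains to exclude $\mathrm{Beat}(h,a)$. A witness has a play with payoff below $a$, along which $\mathrm{aVal}\le a$ from $h$ onward. Let $g$ be the first history after $h$ on this play with $\mathrm{aVal}(g)<a$.

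Sys moves cannot lower $\mathrm{aVal}$, so Env makes the move into $g$. All Sys moves between $h$ and $g$ therefore preserve $\mathrm{aVal}$. Continuing from $g$ with $\sigma^w$ gives a play of the permitted kind with payoff below $a$. This contradicts $b=a$. ∎

### A.10 Proof of Theorem 5

At histories of $\mathcal G_{\mathrm{win}}$, Force and Beat agree in the two games. For finite $b$, a witnessing strategy stays among winning states and so uses no deleted move. For $b=\infty$, follow any path to a goal until its first winning state, and then use a winning strategy. This reaches a goal within $\mathcal G_{\mathrm{win}}$.

Consequently, $\mathrm{aVal}$ is the same in both games, and a strategy of $\mathcal G_{\mathrm{win}}$ fails at the same histories in both. An admissible winning strategy uses no deleted move at a compatible history. This proves necessity.

For sufficiency, work in $\mathcal G_{\mathrm{win}}$, including for $\mathrm{cVal}$ and $\sigma^*$. The strategy $\sigma^w$ of $\mathcal G$ is also a strategy of this game. By Theorem 1, the plan $\pi$ is nowhere refuted.

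For each leaf $\ell$ with finite cooperative value, fix a play $P_\ell$ that follows $\sigma^*$ from $\ell$ and has payoff $\mathrm{cVal}(\ell)$. Let $\sigma$ follow $\pi$ and then $P_\ell$, switching permanently to $\sigma^w$ if Env leaves $P_\ell$. At the other leaves, it switches at once.

We check that $\sigma$ is good in the sense of A.3. It attains the cooperative value at every leaf, and it does not fail after switching, by Lemma 4. Let $g$ lie on $P_\ell$ at or after $\ell$. Then $b=\mathrm{cVal}(g,\sigma)=\mathrm{cVal}(g)$, so $\mathrm{Beat}(g,b)$ is false.

If $\mathrm{Force}(g,b)$ holds, then $g$ is tight. By Lemma 2(2), each history at which Env has just left $P_\ell$ after $g$ has adversarial value $b$. Since $\sigma^w$ attains that value, $\mathrm{aVal}(g,\sigma)=b$. Thus $\sigma$ is good, and hence admissible in both games.

Finally, all histories reached from a winning history in $\mathcal G_{\mathrm{win}}$ are winning. The plan and the plays $P_\ell$ form a finite tree. From a winning history of this tree, a play of $\sigma$ either terminates inside it or switches to $\sigma^w$ at one of finitely many winning histories. Its payoff is therefore bounded. Outside the tree, Lemma 4 applies directly. So $\sigma$ is admissible winning. ∎

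### A.11 Proof of Theorem 6

**Upper bound.** Build the doubly exponential product with a deterministic automaton for $\varphi$. With nonnegative costs, its adversarial values are computable in time polynomial in its size [Khachiyan et al., 2008]. This yields $\sigma^w$ and $\mathcal G_{\mathrm{win}}$, and Lemma 4 solves Problem 1.

The cooperative diameter of $\mathcal G_{\mathrm{win}}$ is at most $W$ times its number of states. Theorems 1 and 5, with Algorithm 1 memoized, solve Problem 2 in doubly exponential time.

**Lower bound.** Apply Lemma 6 to an alternating exponential-space machine and its dual. Exactly one of the two games has finite adversarial value, so the first part of Lemma 5 applies.

**Budget.** Let $M$ be a fixed deterministic machine that counts in binary on the $N-2$ inner cells and then accepts. It takes at least $2^{N-2}$ steps. Let $\mathcal G_1$ be its game from Lemma 6. In $\mathcal G_0$, Sys makes one move and Env chooses a goal or a dead end.

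In their fork $\mathcal G$, we have $2^{N-2}<\mathrm{aVal}(v_0)<\infty$. So no admissible winning strategy of $\mathcal G$ chooses $0$.

Now let $2\le B\le2^{N-2}$, and let $\sigma$ choose $0$ in $\mathcal G^B$. No nonterminal history compatible with $\sigma$ is winning. At each of them, $\sigma$ has cooperative value $2$ unless no goal is reachable. Hence $\sigma$ fails at no compatible history, and it is admissible winning in $\mathcal G^B$. ∎

### A.12 Proof of Theorem 7

Fix a deterministic two-counter program $U$ such that the halting problem reduces to

$$H=\{m: U\text{ halts from counters }(m,0)\}$$

[Minsky, 1967]. We may assume that its first instruction is not a halt.

The game begins with a loop in which Sys has no choice. In each round, Env either increments the first counter or starts $U$. The program is simulated as in A.7, with halting as the goal. At each Sys location of the simulation, add a *gamble* move, after which Env chooses a goal or a dead end.

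Let $h_m$ be the history at which $U$ starts from $(m,0)$. It is compatible with every Sys strategy. From $h_m$, Env has no choice as long as Sys simulates truthfully. Any deviation, by a gamble or a false claim, lets Env enter a dead end. So $h_m$ is winning exactly when $m\in H$.

Let $\sigma$ be admissible winning. To decide whether $m\in H$, follow $\sigma$ from $h_m$ until $U$ halts or $\sigma$ deviates.

- If $U$ halts, then $m\in H$.
- If $\sigma$ deviates, then $\mathrm{aVal}(h_m,\sigma)=\infty$. So $h_m$ is not winning, and $m\notin H$.

One of these must happen. Otherwise $\mathrm{cVal}(h_m,\sigma)=\infty$, while gambling witnesses $\mathrm{Beat}(h_m,\infty)$, contradicting Lemma 1. Thus $\sigma$ decides $H$.

For Problem 2, let $\pi_m$ be the smallest plan that contains $h_m$ and gambles there. If $m\in H$, it uses a move deleted from $\mathcal G_{\mathrm{win}}$. If $m\notin H$, no prefix of $h_m$ is winning, since Env can steer the play to $h_m$. Then $\pi_m$ is a plan of $\mathcal G_{\mathrm{win}}$. At each of its non-leaf histories, $b_{\pi_m}$ is finite and Force is false, and (2) never holds at a leaf. By Theorems 1 and 5, $\pi_m$ extends to an admissible winning strategy exactly when $m\notin H$. ∎
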